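\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\tilde{Q}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Convergence Proof for Sparsified Variance-Reduced\\
Optimization over Time-Varying Directed Graphs}
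\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Di-CS-SVRG, the method of Chen, Hashemi and Vikalo for minimizing a
smooth, strongly convex finite sum over a time-varying directed network with
sparsified messages. We give a short proof of its linear convergence theorem,
with the original step size and constants. The proof subtracts the gradient
estimate from the tracker, regards the snapshot as a delayed iterate, and
compares all errors with one geometric sequence. It also improves the rate and
removes a logarithm from the complexity. The theorem is false exactly as printed.
We prove it with three qualifications and show by examples that none can be
dropped. Two of them are unnecessary under the contraction property on which the
original proof relies.
\end{abstract}

\section{Introduction}

Many tasks in learning and control ask $n$ agents, each holding its own data, to
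solve
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d} f(\x),\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad
f_i=\frac1{m_i}\sum_{l=1}^{m_i}f_{i,l}.
\end{equation}
Chen, Hashemi and Vikalo \cite{CHV} designed Di-CS-SVRG for networks whose links
are one-way, change over time, and carry only some coordinates of each message.
Their main theorem asserts linear convergence at an explicit rate. Its proof uses
ten lemmas to derive and solve a system of inequalities with two $3\times3$
coefficient matrices, which requires a matrix inverse and two weighted norms.

In this paper we prove the theorem from two lemmas. After a change of variables,
the tracking and consensus errors are two stable linear recursions in series,
driven by the error of the gradient estimate. That error is controlled by the
current iterate and one delayed iterate. A single pass around this loop proves
the result. We never estimate the difference between successive iterates or
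successive gradients, and there is no system of inequalities to solve.

The statement in \cite{CHV} needs three qualifications.
\begin{enumerate}[(i)]
\item The exponent in the rate must count gradient steps rather than
communication rounds. This agrees with the complexity bounds stated in \cite{CHV}.
\item The surplus parameter $\gamma$ must lie below a threshold determined by the
network. It is not enough that each mixing matrix has a spectral gap.
\item For very short inner loops, the prefactor $2$ must be replaced by a network
constant. This happens only when the claimed factor per outer loop exceeds $8$, so
that the claimed bound does not assert convergence.
\end{enumerate}
Items (ii) and (iii) arise because \cite[Lemma~1]{CHV} infers Euclidean
contraction from a bound on eigenvalues, which is not valid. If that contraction
is assumed, we obtain the theorem without (ii) and (iii), from just one lemma and
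an induction. Our other lemma supplies a valid replacement for the contraction.

\subsection{Related work}

Di-CS-SVRG combines surplus consensus \cite{CI12}, gradient tracking \cite{QL,NOS}
and SVRG \cite{JZ}, and extends the sparsified method of \cite{CHV0}. Its analysis
follows that of GT-SVRG by Xin, Khan and Kar \cite{XKK}, who treat a fixed doubly
stochastic matrix. These are the closest earlier proofs, and we know of no other
proof for Di-CS-SVRG. Li, Lin and Fang \cite{LLF} obtain better rates for related
methods with fixed symmetric weights and convex components. Variance reduction on
fixed digraphs is studied in \cite{Push}, and stochastic gradient tracking on
time-varying networks in \cite{NNN,Alg}.

The tools we use are known. Geometrically weighted maxima come from the small-gain
analysis of Nedi\'c, Olshevsky and Shi \cite{NOS}. Writing the tracker as a local
gradient plus a correction is standard; see, e.g., \cite{LLKS}. Stale information
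is treated as a bounded delay in \cite{FAJ}, and in the recent short analysis of
SAG and SAGA in \cite{ZHM}. Our one-step bound for the network average is a
coarser form of the one in \cite{XKK,CHV}. Lemma~\ref{lem:mix} draws on the
eigenvalue perturbation of Cai and Ishii \cite{CI12}, on an error decomposition
like that of TV-AB \cite{SXK}, and on the classical construction of a Lyapunov
function by summing along trajectories. Our contributions are the short argument
assembled from these tools and the corrected statement.

\subsection{Notation}

Local vectors are stacked as the rows of an array. A vector is \emph{zero-sum} if
its entries add up to zero, and an array is zero-sum if each column is. We write
$\|\cdot\|$ for the Euclidean or Frobenius norm, $\Pi=I-\frac1n\one\one^\top$, and
$\osc(\x)=\max_i x_i-\min_i x_i$. For a random array we use the norm
$\nm{\x}=(\frac1n\E\|\x\|^2)^{1/2}$.

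\section{Preliminaries}

\subsection{Problem Formulation}

We consider \eqref{eq:problem} with $n\ge2$ nodes, where only node $i$ can
evaluate the gradients of the $f_{i,l}$. These components need not be convex. The
minimizer of $f$ is denoted by $\x^*$.

\subsection{Sparsified Communication}

Sparsification gives each coordinate $m$ its own graph at time $t$, made of the
links that carry this coordinate and all self-loops. The nodes form a
row-stochastic matrix $A_m^t$ and a column-stochastic matrix $B_m^t$, whose
$(i,j)$ entries are positive exactly when $j\to i$ is in this
graph.\footnote{This is the rule described in words in \cite{CHV}, and the one
needed there to absorb sparsification into the weights. The displayed formula for
$B_m^t$ in \cite{CHV} tests the receiver's message instead of the sender's. We use
the common support only to show that the products $A_k$ and $B_k$ below are
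irreducible, so any other rule with that property is covered too.}
Set
\[
\bar M_m^t=\begin{bmatrix}A_m^t&0\\ I-A_m^t&B_m^t\end{bmatrix},\qquad
F=\begin{bmatrix}0&I\\0&-I\end{bmatrix}.
\]
Time is divided into windows of $\B$ rounds. For the $k$th window, let
\[
\bar M_k=\bar M_m^{(k+1)\B-1}\cdots\bar M_m^{k\B}
=\begin{bmatrix}A_k&0\\G_k&B_k\end{bmatrix},\qquad M_k=\bar M_k+\gamma F.
\]
We suppress $m$: when one of these matrices multiplies an array, each column is
multiplied by the matrix of its own coordinate. Both $\bar M_k$ and $M_k$ have
unit column sums and fix $[\one;\zero]$. In particular, $G_k\one=\zero$.

\section{The Algorithm}

Di-CS-SVRG takes one gradient step per window, so we let the superscript $k$ refer
to time $k\B$. An inner loop has $T=K\B$ rounds, where $K$ is a positive integer.
The array $\z^k=[\x^k;\y^k]$ holds the states and surpluses, $\g^k$ the trackers,
and $\bv^k$ the gradient estimates. Given $\x^0$, the method starts from
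$\y^0=\zero$ and $\g_i^0=\bv_i^0=\nabla f_i(\x_i^0)$, and iterates
\begin{align}
\z^{k+1}&=M_k\z^k-\alpha[\g^k;\zero],\qquad
\g^{k+1}=B_k\g^k+\bv^{k+1}-\bv^k,\label{eq:alg}\\
\bv_i^k&=\nabla f_{i,l}(\x_i^k)-\nabla f_{i,l}(\x_i^\tau)+\nabla f_i(\x_i^\tau),
\qquad \tau=K\lfloor k/K\rfloor.\label{eq:svrg}
\end{align}
The index $l=l_i^k$ is uniform on $\{1,\dots,m_i\}$ and independent of the history
that produced $\z^0,\dots,\z^k$. This is the recursion analyzed in \cite{CHV}. The
pseudocode there evaluates \eqref{eq:svrg} at the iterate of the previous window.
Our theorem holds for that version as well, by Remark~\ref{rem:lag}.

\section{Convergence Analysis}

We work under the assumption of \cite{CHV}. If the matrices are random, conditions
on them are understood to hold for every realization.

\begin{assumption}\label{ass}
The network and the objective satisfy the following.
\begin{enumerate}[(a)]
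\item There is $\gamma_0\in(0,1)$ such that, for $0<\gamma<\gamma_0$, every $M_k$
has a spectral gap: the eigenvalue $1$ is simple and all others have modulus less
than $1$.
\item The matrices $\bar M_m^t$ range over a finite set.
\item Every $\nabla f_{i,l}$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
\end{enumerate}
\end{assumption}

Let $\sigma$ be the maximum, over all the matrices $M_k$ and $B_k$, of the second
largest eigenvalue modulus. Put $\delta=1-\sigma^2$ and $\Q=L/\mu$. A
\emph{network constant} is a number that depends only on the finite set of window
products $\bar M_k$. In particular, it does not depend on $\gamma$, $K$, the
objective or the starting point. Except in Corollary~\ref{cor} and
Section~\ref{sec:ex}, $O(\cdot)$ hides only network constants.

The first lemma says that products of the $M_k$ forget zero-sum inputs at a rate
proportional to $\gamma$.

\begin{lemma}\label{lem:mix}
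Under Assumption~\ref{ass}(a) and (b), there are network constants $C,\nu>0$ and
$\theta\in(0,1)$ with the following property. If $\gamma>0$ is below a suitable
network constant, then $0<\delta\le C\gamma$, and
\[
\|B_{k-1}\cdots B_j\y\|\le C\theta^{k-j}\|\y\|,\qquad
\|M_{k-1}\cdots M_j\z\|\le C(1-\nu\gamma)^{k-j}\|\z\|
\]
for all $k\ge j$ and all zero-sum $\y\in\R^n$ and $\z\in\R^{2n}$.
\end{lemma}

Both lemmas of this section are proved in the supplementary material. To state the
theorem, let $\bar\z^k=\frac1n\sum_{i=1}^{2n}\z_i^k$. The error and the initial
quantity used in \cite{CHV} are
\[
E_k=\frac1n\sum_{i=1}^n\E\|\x_i^k-\bar\z^k\|^2+\E\|\bar\z^k-\x^*\|^2,\qquad
D^2=E_0+\frac{\delta^2}{1457L^2}\nm{\Pi\g^0}^2.
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and set
\[
\alpha=\frac{\delta^2}{187\Q L},\qquad
\lambda=8\Q^2\exp\Big(-\frac{\delta^2K}{748\Q^2}\Big)+0.66,\qquad
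\lambda_0=\max\Big\{\exp\Big(-\frac{\delta^2K}{374\Q^2}\Big),\frac12\Big\}.
\]
After $S\ge0$ outer loops, that is, at time $ST$,
\begin{equation}\label{eq:main}
E_{SK}\le2\lambda_0^SD^2\le2\lambda^SD^2
\end{equation}
in each of the following cases.
\begin{enumerate}[(a)]
\item We have $0<\gamma<\gamma_1$, where $\gamma_1>0$ is a network constant, and
$K\ge\delta^{-2}$. The condition on $K$ is automatic if $\lambda\le8$. Without it,
\eqref{eq:main} holds with a network constant in place of $2$.
\item The $B_k$ are doubly stochastic, and
\begin{equation}\label{eq:contr}
\|B_k\y\|\le\sigma\|\y\|,\qquad\|M_k\z\|\le\sigma\|\z\|
\qquad\text{for all zero-sum }\y,\z.
\end{equation}
Here $\gamma$ and $K$ are not restricted further, and $\sigma$ may be any number
in $[0,1)$ satisfying \eqref{eq:contr}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In either case, take $K=\lceil260\Q^2/\delta^2\rceil$. Then the error falls to
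$\epsilon D^2$, for $\epsilon\le\frac12$, within
$O(\B\Q^2\delta^{-2}\ln\frac1\epsilon)$ rounds and
$O((\Q^2\delta^{-2}+\max_im_i)\ln\frac1\epsilon)$ component gradients per node.
The implied constants are absolute.
\end{corollary}
\begin{proof}
Since $260>374\ln2$, we have $\lambda_0=\frac12$. An outer loop costs $K\B$ rounds
and $m_i+2K$ component gradients at node $i$.
\end{proof}

\begin{remark}
The bound $2\lambda^SD^2$ is that of \cite[Theorem~1]{CHV}, with $K=T/\B$ in place
of $T$. The factor $\lambda_0$ is less than $1$ for every $K$, and
Corollary~\ref{cor} saves the factor $\ln\Q$ present in \cite{CHV,XKK}. We do not
compute $\gamma_1$.
\end{remark}

\begin{remark}
The hypothesis of case (b) follows from the inequalities asserted in
\cite[Lemma~1]{CHV}, applied to zero-sum vectors and to $\y=\one$. Thus case (b)
covers everything that the original argument could establish. Case (a) also covers
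unbalanced weights.
\end{remark}

\subsection{Proof of Theorem~\ref{thm}}

It is clear that $\lambda_0\le\lambda$, and that $K<\delta^{-2}$ forces
$\lambda>8$. Put $q=1-\alpha\mu$ and
$\rho=\max\{1-\alpha\mu/2,\,2^{-1/K}\}^{1/2}$. Then
\begin{equation}\label{eq:par}
\alpha\mu\Q^2=\alpha L\Q=\frac{\delta^2}{187},\qquad
\rho^2-q\ge\frac{\alpha\mu}2,\qquad\frac12\le\rho^{2K}\le\lambda_0.
\end{equation}
We will compare all errors with $\rho^k$, using the identity
\begin{equation}\label{eq:geo}
\sum_{i=0}^{j-1}r^{j-1-i}t^i=\frac{t^j-r^j}{t-r}\qquad(r\ne t).
\end{equation}

Let $\bv^*$ be the zero-sum array with rows $\nabla f_i(\x^*)$, and define
\[
\bu^k=\bv^k-\bv^*,\qquad\h^k=\g^k-\bu^k,\qquad\e^k=\z^k-[\one;\zero]\bar\z^k.
\]
In these variables the tracker update has no gradient differences:
\begin{equation}\label{eq:h}
\h^{k+1}=B_k\h^k+(B_k-I)\bu^k,\qquad\h^0=\bv^*.
\end{equation}
Every term in \eqref{eq:h} is zero-sum. Hence $\g^k$, $\bv^k$ and $\bu^k$ have the
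same average row $\bar\bu^k$, and \eqref{eq:alg} gives
\begin{equation}\label{eq:e}
\e^{k+1}=M_k\e^k-\alpha[\Pi(\h^k+\bu^k);\zero],\qquad
\bar\z^{k+1}=\bar\z^k-\alpha\bar\bu^k.
\end{equation}
Every term in the recursion for $\e^k$ is zero-sum as well. Set
\[
a_k=(\E\|\bar\z^k-\x^*\|^2)^{1/2},\qquad c_k=\nm{\e^k}.
\]
Then $E_k\le a_k^2+c_k^2$, with equality at $k=0$. So \eqref{eq:main} follows once
we show that $a_k^2+c_k^2\le2D^2\rho^{2k}$ for $k=SK$ with $S\ge1$. Finally,
$\h^0=\Pi(\g^0-\bu^0)$ gives
\begin{equation}\label{eq:h0}
\nm{\h^0}\le\sqrt{1457}\,LD/\delta+L(a_0+c_0)\le40LD/\delta.
\end{equation}

The next lemma contains everything else we need about the objective and the
sampling.

\begin{lemma}\label{lem:opt}
Suppose that $a_j,c_j\le R\rho^j$ for $j\le k$. Then $\nm{\bu^j}\le5LR\rho^j$ for
$j\le k$. Suppose also that $c_j\le Hs^j+\varepsilon R\rho^j/\Q$ for $j\le k$,
where $H,s,\varepsilon\ge0$ and $s^2<q$. Then, for $j\le k+1$,
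\[
a_j^2\le\Big(a_0^2+\frac{\delta^2H^2}{2(q-s^2)}\Big)q^j
+\frac{8\varepsilon^2+\delta^2}{3}R^2(\rho^{2j}-q^j).
\]
\end{lemma}

\paragraph{Case (a).}
The idea is that the network amplifies its input by $O(1/\gamma)$, while
$\alpha L\Q=O(\gamma^2)$. Let $s=1-\nu\gamma$. Since $1-q=O(\gamma^2)$, for small
$\gamma$ we have
\[
\rho-s\ge q-s\ge\nu\gamma/2,\qquad s-\theta\ge(1-\theta)/2.
\]
Fix $k$ and let $R=\max_{j\le k}\rho^{-j}\max\{a_j,c_j\}$, which is finite. By
Lemma~\ref{lem:opt}, $\nm{\bu^j}\le5LR\rho^j$ for $j\le k$. We unroll \eqref{eq:h}
and then \eqref{eq:e}, using Lemma~\ref{lem:mix}, \eqref{eq:geo} and
\eqref{eq:h0}. For $j\le k$ this gives
\begin{align*}
\nm{\h^j}&\le O(LD/\delta)\,\theta^j+O(LR)\,\rho^j,\\
c_j&\le O(c_0+\alpha LD/\delta)\,s^j+O(\alpha LR/\gamma)\,\rho^j
\le O(D)\,s^j+O(\gamma)R\rho^j/\Q.
\end{align*}
Lemma~\ref{lem:opt}, with $H=O(D)$ and $\varepsilon=O(\gamma)$, now yields
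\[
a_j^2\le\big(a_0^2+O(\gamma)D^2+O(\gamma^2)R^2\big)\rho^{2j}.
\]
The last two bounds imply $R\le O(D)+O(\gamma)R$, so $R=O(D)$ for small $\gamma$.
This proves \eqref{eq:main} for every $K$ with a network constant in place of $2$.

If $k\ge\delta^{-2}$, then
$(s/\rho)^k\le e^{-\nu\gamma k/2}\le2\delta^2/(\nu\gamma)=O(\gamma)$. The same two
bounds then give $a_k^2+c_k^2\le(1+O(\gamma))D^2\rho^{2k}$, which is at most
$2D^2\rho^{2k}$ for small $\gamma$.

\paragraph{Case (b).}
This case does not use Lemma~\ref{lem:mix}. Note that
$\rho-\sigma\ge q-\sigma\ge\delta/2-\delta/187\ge0.49\delta$ and
$q-\sigma^2\ge\delta/2$. We prove by induction that
\begin{equation}\label{eq:ind}
\nm{\h^k}\le\frac{40LD}{\delta}\rho^k,\qquad
c_k\le c_0\sigma^k+\frac{D}{2\Q}(\rho^k-\sigma^k),\qquad a_k\le D\rho^k.
\end{equation}
The middle bound implies $c_k\le D\rho^k$, so \eqref{eq:ind} suffices. It holds at
$k=0$ by \eqref{eq:h0}. If it holds up to $k$, then $\nm{\bu^k}\le5LD\rho^k$ by
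Lemma~\ref{lem:opt}. Since $B_k$ is doubly stochastic, $B_k-I$ has operator norm
at most $2$. Therefore \eqref{eq:h} and \eqref{eq:e} give
\begin{align*}
\nm{\h^{k+1}}&\le\Big(\sigma+\frac\delta4\Big)\frac{40LD}\delta\rho^k
\le\frac{40LD}\delta\rho^{k+1},\\
c_{k+1}&\le\sigma c_k+\frac{45\delta D}{187\Q}\rho^k
\le\sigma c_k+(\rho-\sigma)\frac D{2\Q}\rho^k
\le c_0\sigma^{k+1}+\frac D{2\Q}(\rho^{k+1}-\sigma^{k+1}).
\end{align*}
Lemma~\ref{lem:opt}, with $R=D$, $H=c_0$, $s=\sigma$ and $\varepsilon=\frac12$,
gives
\[
a_{k+1}^2\le(a_0^2+c_0^2)q^{k+1}+D^2(\rho^{2k+2}-q^{k+1})\le D^2\rho^{2k+2}.
\]
This closes the induction and proves the theorem.\qed

\section{Examples}\label{sec:ex}

We now show that none of the qualifications (i)--(iii) can be dropped. The proof
of the theorem does not depend on this section.

Take $d=m_i=1$ and $f_i(x)=x^2/2$, so that $L=\mu=1$, $\x^*=0$ and $\bv^k=\x^k$.
Use the complete graph without sparsification, with the fixed weights
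$A=\one\phi^\top$ and $B=\phi\one^\top$ for a positive probability vector $\phi$.
Note that $E_k\ge\frac12(\one^\top\x^k/n)^2$.

\subsection{Counting rounds instead of gradient steps}

Let $\phi=\one/n$, $\B\ge2$ and $0<\gamma<\frac12$. Then
$\bar M_k=\operatorname{diag}(A,A)$, and $M_k$ has eigenvalues
$1,0,1-\gamma,-\gamma$. Thus $\sigma=1-\gamma$ whatever the value of $\B$. For
$\x^0=\one$ and $T=\B$ we have $D=1$ and $E_S=(1-\alpha)^{2S}\ge0.98^S$. With $T$
in place of $K$, the factor $\lambda$ is below $0.7$ for large $\B$, and the bound
$2\lambda^SD^2$ fails for $S\ge3$.

\subsection{A spectral gap alone}

Let $\B=1$ and $\kappa=n\|\phi\|^2\ge100$. Taking $\phi_1=\frac12$ and $n$ large
makes $\kappa$ as large as we wish. The matrices $A$ and $B$ vanish on
$\{\one,\phi\}^\perp$. In the basis $(\one,n\phi)$ of the remaining plane they are
$\left[\begin{smallmatrix}1&\kappa\\0&0\end{smallmatrix}\right]$ and
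$\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$. Hence
\begin{align*}
\det(\zeta I-M_k)&=\det\big((\zeta I-B)(\zeta I-A)+\gamma(\zeta-1)I\big)\\
&=(\zeta-1)(\zeta^2+\gamma\zeta-\gamma)^{n-2}
\big((\zeta-1)(\zeta+\gamma)^2+\kappa\gamma\big).
\end{align*}
For $0<\gamma<\gamma_0:=1/(8\kappa)$, the roots of the quadratic have modulus
below $\frac12$, and the cubic alternates in sign at
$-\frac12,-\gamma,\frac12,1$. So Assumption~\ref{ass} holds. Choose
$\gamma=1/(10\kappa)$. The largest root of the cubic satisfies
$1-\zeta=0.1/(\zeta+\gamma)^2>0.09$. Thus $\sigma<0.91$ and $\alpha>10^{-4}$,
uniformly in $\kappa$.

Start from $\x^0=\one$, so that $D=1$. Write $\x^k=\xi_k\one+\psi_kn\phi$ and
$\y^k=y_k'\one+y_k''n\phi$, and put $\xi_{-1}=0$. By \eqref{eq:h},
$\g^k=\x^k+\xi_{k-1}(n\phi-\one)$. Consequently
\begin{align*}
\xi_{k+1}&=\kappa\psi_k+(1-\alpha)\xi_k+\alpha\xi_{k-1}+\gamma y_k',&
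y_{k+1}'&=-\kappa\psi_k-\gamma y_k',\\
\psi_{k+1}&=-\alpha(\psi_k+\xi_{k-1})+\gamma y_k'',&
y_{k+1}''&=\psi_k+y_k'+(1-\gamma)y_k''.
\end{align*}
Let $\kappa\to\infty$ with $k$ fixed. By induction, $\xi_k,y_k',y_k''$ are
$O(\kappa^{\lfloor k/3\rfloor})$ and $\psi_k=O(\kappa^{\lfloor(k-2)/3\rfloor})$.
It follows that $\xi_{3j+3}=-\alpha\kappa\,\xi_{3j}+O(\kappa^j)$, and so
\[
\one^\top\x^{3j}/n=\xi_{3j}+\psi_{3j}=(-\alpha\kappa)^j+O(\kappa^{j-1}).
\]
For $S=1$ and any fixed $T=3j$, however large, the error tends to infinity with
$\kappa$, while $2\lambda D^2<18$.

\subsection{Very short inner loops}

Keep the preceding network, allow any $\gamma\in(0,\gamma_0)$, and take $S=T=1$
and $\x^0=n\phi$. Then $D^2\le2\kappa$ and $\x^1=\kappa\one-\alpha n\phi$. Since
$\kappa\ge100$,
\[
E_1\ge\tfrac12(\kappa-1)^2>35\kappa>2\lambda D^2.
\]

\section{Conclusion}

The linear convergence of Di-CS-SVRG follows from the stability of the mixing
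matrices on zero-sum vectors and one scalar inequality for the network average.
This gives the bound of \cite{CHV}, with the necessary corrections, at the
original step size and with a better rate. A useful next step would be a practical
estimate of $\gamma_1$ in terms of the graphs and the sparsification level.

\appendix
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

\section{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Fix a coordinate and a realization of the matrices.

\emph{Connectivity.} Suppose that a nonempty proper set of nodes receives nothing
from the other nodes during window $k$. Listing its state and surplus variables
first makes $M_k$ block lower triangular. The first diagonal block fixes the
restriction of $[\one;\zero]$, and the second has unit column sums. So $1$ is a
multiple eigenvalue, contrary to Assumption~\ref{ass}(a). Hence the union graph of
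each window is strongly connected, and $A_k$ and $B_k$ are irreducible with
positive diagonals.

Such a matrix enlarges the support of a nonzero nonnegative vector unless that
support is full. Thus any product of $n$ of them is positive. Let $\eta>0$ be the
least positive entry in any product of at most $n$ of the $A_k$, or of at most $n$
of the $B_k$. Subtracting $\eta$ from every entry shows that $n$ factors $A_k$
shrink $\osc$ by the factor $1-n\eta$, and that $n$ factors $B_k$ do the same to
the $\ell_1$ norm of a zero-sum vector. Single factors do not increase these
quantities. Both therefore decay as $O(\theta^t)$ over $t$ windows, with
$\theta=(1-\eta)^{1/n}$. This proves the bound for the $B_k$.

\emph{The size of $\delta$.} By the Perron--Frobenius theorem, $A_k$ and $B_k$
have spectral gaps. So $\delta>0$, and $1$ is a double eigenvalue of $\bar M_k$.
It is then a simple eigenvalue of the restriction of $\bar M_k$ to the zero-sum
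hyperplane, which $F$ also preserves. A simple eigenvalue depends differentiably
on the matrix, so the restriction of $M_k$ has an eigenvalue $1+O(\gamma)$. Hence
$\delta=O(\gamma)$.

\emph{Products of the $M_k$.} The probability vectors
$\pi_k=B_{k-1}\cdots B_0\one/n$ have entries at least $\eta/n$. This follows from
the positive diagonals if $k<n$, and from the last $n$ factors otherwise. For
zero-sum $\z=[\x;\y]$ define
\[
\w=\y-(\one^\top\y)\pi_k,\qquad p_k(\z)=\osc(\x)+\|\w\|_1.
\]
Since $\y=\w-(\one^\top\x)\pi_k$, the quantity $\|\x\|_\infty+p_k(\z)$ is
equivalent to $\|\z\|$ up to network constants. Let $\x^+=A_k\x+\gamma\y$ be the
upper half of $M_k\z$. Its entries are
\[
x_i^+=(1-\gamma n\pi_{k,i})(A_k\x)_i
+\gamma\pi_{k,i}\big(n(A_k\x)_i-\one^\top\x\big)+\gamma w_i.
\]
For $\gamma\le1/n$, it follows that
\begin{equation}\label{eq:slow}
\|\x^+\|_\infty\le(1-\eta\gamma)\|\x\|_\infty+n\gamma\,p_k(\z).
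\end{equation}

To control $p_k$, follow the unperturbed trajectory $\z_{t+1}=\bar M_t\z_t$ from
$\z_k=\z$. It satisfies
\[
\x_{t+1}=A_t\x_t,\qquad\w_{t+1}=B_t\w_t+(I-\pi_{t+1}\one^\top)G_t\x_t.
\]
The last term is zero-sum, and it is $O(\osc(\x_t))$ because $G_t\one=\zero$. By
the geometric decay proved above, the seminorm $P_k(\z)=\sum_{t\ge k}p_t(\z_t)$ is
$O(p_k(\z))$. By construction, $P_{k+1}(\bar M_k\z)=P_k(\z)-p_k(\z)$. Adding
$\gamma F\z$ gives, for a network constant $C_1$,
\begin{equation}\label{eq:fast}
P_{k+1}(M_k\z)\le P_k(\z)-p_k(\z)+C_1\gamma\big(\|\x\|_\infty+p_k(\z)\big).
\end{equation}
Set $\beta=\eta/(2C_1)$ and $V_k(\z)=\|\x\|_\infty+\beta P_k(\z)$, which is again
equivalent to $\|\z\|$. If $(n+\eta)\gamma\le\beta$, then \eqref{eq:slow} and
\eqref{eq:fast} yield
\[
V_{k+1}(M_k\z)\le V_k(\z)-\frac{\eta\gamma}2\big(\|\x\|_\infty+p_k(\z)\big)
\le(1-\nu\gamma)V_k(\z)
\]
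for a network constant $\nu>0$. Iterating this inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $\E_j$ denote expectation given the history before the samples $l_i^j$ are
drawn. With $\Delta(\x)=\nabla f_{i,l}(\x)-\nabla f_{i,l}(\x^*)$, equation
\eqref{eq:svrg} reads
\[
\bu_i^j=\Delta(\x_i^j)-\big(\Delta(\x_i^\tau)-\E_j\Delta(\x_i^\tau)\big).
\]
Centering does not increase a second moment, and $\rho^\tau\le\sqrt2\rho^j$
because $\tau\ge j-K$. Hence
\[
\nm{\bu^j}\le L(a_j+c_j)+L(a_\tau+c_\tau)\le2(1+\sqrt2)LR\rho^j\le5LR\rho^j.
\]

Next we use the standard fact that $\|\x-\alpha\nabla f(\x)-\x^*\|\le q\|\x-\x^*\|$
when $f$ is $L$-smooth and $\mu$-strongly convex and $0<\alpha\le1/L$ (see, e.g.,
\cite{QL}). The vector $\E_j\bar\bu^j=\frac1n\sum_i\nabla f_i(\x_i^j)$ differs
from $\nabla f(\bar\z^j)$ by at most $Lc_j$ in root mean square. Split
$\bar\z^{j+1}-\x^*$ into its conditional mean and its fluctuation. Since
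$\alpha L=(1-q)\Q$, convexity of the square gives
\begin{equation}\label{eq:a}
a_{j+1}^2\le(qa_j+\alpha Lc_j)^2+\alpha^2\nm{\bu^j}^2
\le qa_j^2+\alpha\mu\Q^2c_j^2+\alpha^2\nm{\bu^j}^2.
\end{equation}
By hypothesis, $c_j^2\le5H^2s^{2j}+\frac54\varepsilon^2R^2\rho^{2j}/\Q^2$. By
\eqref{eq:par},
$\alpha^2\nm{\bu^j}^2\le\frac{25}{187}\alpha\mu\delta^2R^2\rho^{2j}$. Rounding the
constants up, we get
\[
a_{j+1}^2\le qa_j^2+\frac{\delta^2H^2}2s^{2j}
+\alpha\mu\Big(\frac43\varepsilon^2+\frac16\delta^2\Big)R^2\rho^{2j}.
\]
Unrolling this with \eqref{eq:geo}, and using $\alpha\mu\le2(\rho^2-q)$, proves
the lemma.
\end{proof}

\begin{remark}\label{rem:lag}
Suppose that for $j\ge1$ the estimate $\bv^j$ is evaluated at $\x^{j-1}$, with
$\tau=K\lfloor(j-1)/K\rfloor$, as in the pseudocode of \cite{CHV}. Only the proof
of Lemma~\ref{lem:opt} is affected. We still have $\tau\ge j-K$, and
$\rho^{-2}\le1.003$, so the bound $\nm{\bu^j}\le5LR\rho^j$ persists. By
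\eqref{eq:e}, inequality \eqref{eq:a} holds for $j\ge1$ with $c_j$ replaced by
$c_{j-1}+\alpha\nm{\bu^{j-1}}$. Using
$(a+b+c)^2\le10a^2+\frac54b^2+10c^2$, we obtain
\[
a_{j+1}^2\le qa_j^2+\frac{10\delta^2H^2}{187}s^{2\max\{j-1,0\}}
+\alpha\mu\big(1.26\,\varepsilon^2+0.15\,\delta^2\big)R^2\rho^{2j}.
\]
Since $\sum_{i<j}q^{j-1-i}s^{2\max\{i-1,0\}}\le3q^j/(q-s^2)$,
Lemma~\ref{lem:opt} holds as stated. So does Theorem~\ref{thm}.
\end{remark}

\end{document}
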